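# Near-optimal distributed methods for synchronization of orthogonal matrices over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how well orthogonal matrices can be synchronized by agents that communicate along the edges of a directed graph. The measurements are arbitrary and no spectral gap is assumed. Let $f^*$ be the optimal value of the normalized least-squares problem, and let $\iota$ be the imbalance between in-degrees and out-degrees. The best cost that can be guaranteed after $T$ rounds is of order $\sqrt{f^*}+\iota+1/T$. The lower bound holds for all protocols. On symmetric graphs the guarantee improves to $f^*+1/T$, so the square root is the price of one-way communication. Two algorithms are given. The first is a linear averaging iteration in which an agent adds Cauchy noise whenever its matrix is about to lose rank. It attains both rates for rotations without knowledge of the graph. The second uses the graph to extend the rates to all orthogonal matrices.

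## 1 Introduction

This paper gives upper and lower bounds for distributed synchronization of orthogonal matrices. Each agent measures its orientation relative to some other agents and receives their messages, but it need not be able to answer them. The agents must choose orthogonal matrices that fit the measurements in the least-squares sense. The problem arises in camera network localization, multi-robot mapping and image registration.

Thunberg, Bernard and Gonçalves [1] asked how distributed methods can produce good solutions to this problem over directed graphs. Their first algorithm converges, on symmetric graphs, to the solution of a spectral relaxation. Their second algorithm allows asymmetric graphs. It is analyzed for consistent measurements, and for inconsistent ones it is shown to be stable, with no bound on its cost.

Much is known about centralized methods. Bandeira, Singer and Spielman [2] bound the cost of the rounded spectral relaxation by $C_df^*/\lambda_2$, where $\lambda_2$ is the spectral gap of the graph. Some dependence on the gap is unavoidable for spectral relaxation, see Example 5. The landscape results of McRae and Boumal [3] also compare the noise with a spectral gap. Approximation ratios that need no gap are known for a maximization form of the problem [4] and for $d=1$ [5].

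The distributed methods of Tron and Vidal [6] and Tian et al. [7] use two-way links. The latter finds the global optimum when the noise is small enough. For a linear problem with additional absolute measurements, Rossi et al. [8] show that a graph-independent number of rounds suffices. Results on one-way links point to obstructions. Barooah et al. [9] show that local algorithms for clock synchronization generally miss the optimal estimate. Sidorenko and Thunberg [10] show that projected averaging on spheres can fail even without noise. To our knowledge, no earlier work determines what cost can be reached over directed graphs.

The main result, Theorem 4, answers this question in the worst case up to logarithmic factors. The upper bounds come from two new algorithms. Algorithm A adds one rule to the second algorithm in [1]. Its analysis shows that the optimal value limits how often the rule is triggered, and that this frequency limits the cost. Algorithm B multiplies measurements along walks that are chosen before the measurements are known.

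Several ingredients have precedents. The use of Cauchy variables to represent $\ell^1$-norms is due to Indyk [11]. Rounding by random projection comes from [12] and [4], and averaging over the singularities of a projection goes back to Hardt and Lin [13]. Algorithm B uses the exponential shifts of Miller, Peng and Xu [14] and the duality between distances and congestion of Räcke [15]. The closest work to it is that of Ene et al. [16], who adapted both tools to nearly balanced, strongly connected graphs. Their routes have no bound on the number of edges, whereas ours must stay within $T$ steps of each agent.

Section 2 fixes the notation, and Section 3 states the problem and the main result. Algorithms A and B are presented and analyzed in Sections 4 and 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, without self-loops or isolated nodes. Parallel edges are allowed and are counted separately in sums. An edge $(i,j)$ has a weight $a_{ij}>0$ and a measurement $R_{ij}\in O(d)$. As in [1], agent $i$ holds $R_{ij}$ and receives messages from $j$. We normalize so that $\sum a_{ij}=1$, and put
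$$a_i^+=\sum_ja_{ij},\qquad a_i^-=\sum_ja_{ji},\qquad m_i=\max\{a_i^+,a_i^-\}.$$

**Definition 1** *(imbalance).* The imbalance is $\iota=\frac12\sum_i|a_i^+-a_i^-|=\sum_i(m_i-a_i^-)$. The graph is balanced if $\iota=0$.

We have $\sum_im_i=1+\iota\le2$. For every $\phi\in\mathbb R^n$,
$$\sum a_{ij}(\phi_i-\phi_j)=\sum_i(a_i^+-a_i^-)\phi_i\le\iota\,(\max\phi-\min\phi).\tag{1}$$

**Definition 2** *(symmetric graph, symmetrization).* The graph is symmetric if the reverse of every edge is an edge. Its symmetrization replaces each edge $(i,j)$ by edges $(i,j)$ and $(j,i)$ of weight $a_{ij}/2$, with measurements $R_{ij}$ and $R_{ij}^T$.

### 2.2 Matrices

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)\le\|A\|_*\|B\|_2$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_d$.

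A *frame* is a matrix $U\in\mathbb R^{d\times r}$ with $UU^T=I_d$. For $s=\pm1$, $\operatorname{Pr}_s(A)$ is the orthogonal matrix of determinant $s$ closest to $A$ in Frobenius norm. The positive constants $c$ and $C$ are absolute, and $C_d$ depends only on $d$. They may change between lines.

## 3 Problem formulation

For a collection $U=(U_i)$ of matrices with $d$ rows, let
$$f(U)=\frac12\sum a_{ij}\|U_i-R_{ij}U_j\|_F^2,\qquad \rho(U)=\sum a_{ij}\|U_i-R_{ij}U_j\|_F .$$
The synchronization problem is
$$(P_1)\qquad\text{minimize } f(Q)\quad\text{subject to } Q_i\in O(d)\text{ for all } i .$$
This is problem $(P_1)$ of [1], with $Q_i=R_i^T$. The function $\rho$ is the unsquared cost of [17]. Let $f^*$ and $\rho^*$ be the minima over $O(d)^n$. On that set,
$$f\le\sqrt d\,\rho,\qquad\rho\le\sqrt{2f}.\tag{2}$$

**Definition 3** *(protocol).* Agent $i$ *sees* the edge $(j,l)$ if there is a directed path from $i$ to $j$ with at most $T$ edges. In a $T$-round protocol, agent $i$ outputs a matrix $\hat Q_i\in O(d)$ that depends only on the weighted graph, a shared random seed, and the measurements on the edges it sees.

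This definition puts no limit on computation or message size.

**Theorem 4.** *Let $d\ge2$ and $T\ge2$.*

1. *Every weighted graph has a $T$-round protocol such that, for all measurements,*
$$\mathbb Ef(\hat Q)\le C_d\log^4(nT)\Big(\sqrt{f^*}+\iota+\frac1T\Big).$$
2. *Let $n\ge C$, $T\le n^{1/3}$ and $\epsilon,\iota_0\in[0,1]$. There is a graph with at most $n$ nodes and $\iota\le\iota_0$ on which every $T$-round protocol satisfies, for some measurements in $SO(d)$ with $f^*\le\epsilon$,*
$$\mathbb Ef(\hat Q)\ge c\min\Big\{1,\ \log n\,\Big(\sqrt\epsilon+\iota_0+\frac1T\Big)\Big\}.$$
3. *Every symmetric graph has a $T$-round protocol such that, for all measurements,*
$$\mathbb Ef(\hat Q)\le C_d\log^4(nT)\Big(f^*+\frac1T\Big).$$

On a symmetric graph, our algorithms are run on the symmetrization, which is balanced and has the same $f$ and $\rho$. Each agent uses only edges with both ends within $T$ steps of it. The algorithms are therefore also $T$-round protocols for the original graph.

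Convergence to the spectral relaxation gives no bound of this kind.

**Example 5.** Let $d=2$ and $n=5$. Take two-way edges of weight $1$ inside $\{1,2\}$ and inside $\{3,4,5\}$, and two-way edges of weight $\eta$ between these sets, before normalization. The measurements are $-I$ between node $2$ and $\{3,4,5\}$, and $I$ elsewhere.

The matrix $L_{\rm undir}$ of [1] is a multiple of $L_0\otimes I_2$, where $L_0$ is the signed Laplacian. Three eigenvalues of $L_0$ are $3\eta$, $3+2\eta$ and $3+2\eta$. The other two belong to vectors $(x,-x,y,y,y)$ and solve $(2+3\eta-\lambda)(2\eta-\lambda)=6\eta^2$. The smallest lies in $(0,2\eta)$ and has $xy>0$.

The projected spectral solution is thus $(I,-I,I,I,I)$, up to a common factor. Its cost $8/(8+12\eta)$ tends to $1$ as $\eta\to0$. The choice $Q_i=I$ shows that $f^*\le3\eta$.

## 4 Unknown graphs

### 4.1 The algorithm

---

**Algorithm A** Averaging with Cauchy kicks

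**Inputs:** weights, measurements, a horizon $T\ge2$, and signs $s_i=\pm1$.

**Outputs:** $\hat Q_i\in O(d)$ for $i\in\mathcal V$.

**Initialization:** let $r=2+\lceil3d\log(3dT)\rceil$ and $X_i(0)=0\in\mathbb R^{d\times r}$. Draw a common stopping round $\tau$ uniformly from $\{1,\dots,T\}$.

**Iteration $k\ge1$:** agent $i$ draws a fresh $\Xi_i(k)=G/(\sqrt r\,|g|)$, where the scalar $g$ and the entries of $G\in\mathbb R^{d\times r}$ are independent standard Gaussians. It computes
$$\begin{aligned}
Y_i(k)&=\frac12X_i(k-1)+\frac1{2m_i}\sum_ja_{ij}R_{ij}X_j(k-1),\\
\chi_i(k)&=\mathbf 1\{\sigma_d(Y_i(k))<1\},\\
X_i(k)&=Y_i(k)+\chi_i(k)\,\Xi_i(k),\\
U_i(k)&=\big(X_i(k)X_i(k)^T\big)^{-1/2}X_i(k).
\end{aligned}$$

**At $k=\tau$:** let $\hat Q_i$ be $\operatorname{Pr}_{s_i}$ of the first $d$ columns of $U_i(\tau)$.

---

We say that agent $i$ is *kicked* when $\chi_i(k)=1$. The frames $U_i(k)$ are well defined almost surely.

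An agent needs only $T$, $\tau$, its own edges and $m_i$. It broadcasts one $d\times r$ matrix per round, whose size does not depend on $n$. On a balanced graph $m_i=a_i^+$, and the first line is the update of Algorithm 2 in [1] with step size $1/(2a_i^+)$.

For measurements in $SO(d)$ we take $s_i=1$. Otherwise the agents can run the same iteration in parallel with $d=1$ on the measurements $\det R_{ij}$. This gives unit row vectors $u_i(\tau)$, and $s_i$ is taken to be the sign of the first entry.

### 4.2 Analysis

**Proposition 6.** *Let $d\ge2$ and $\Lambda=\log(nT)\log^{3/2}T$. Algorithm A has the following guarantees on every graph.*

1. *For measurements in $SO(d)$,*
$$\mathbb Ef(\hat Q)\le C_d\Lambda\,(\rho^*+\iota+1/T)\le C_d\Lambda\,(\sqrt{f^*}+\iota+1/T).$$
2. *For measurements in $SO(d)$ on a symmetrized graph, $\mathbb Ef(\hat Q)\le C_d\Lambda\,(f^*+1/T)$.*
3. *For measurements in $O(d)$, with signs from the parallel run, $\mathbb Ef(\hat Q)\le C_d\Lambda\sqrt{f^*+\iota+1/T}$.*

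In the range of Theorem 4(2), part 1 is optimal up to a factor $C_d\log^{3/2}T$, which is independent of the size of the network. The proof is given after five lemmas. Lemmas 8–10 hold for all $d\ge1$.

#### 4.2.1 Some properties of Cauchy sums

A standard Cauchy vector is $\zeta=z/|g|$, where $z\in\mathbb R^r$ and $g\in\mathbb R$ are independent standard Gaussians. Its characteristic function is $e^{-|\theta|}$. Hence, for an independent copy $\zeta'$ and $t,t'\ge0$, the sum $t\zeta+t'\zeta'$ has the law of $(t+t')\zeta$.

The kicks depend on earlier noise, so we need estimates for adaptively chosen coefficients.

**Lemma 7.** *Let $r\ge3$, and let $\zeta_1,\zeta_2,\dots$ be a finite sequence of standard Cauchy vectors adapted to a filtration $(\mathcal F_\alpha)$. Suppose that $\zeta_\alpha$ is independent of $\mathcal F_{\alpha-1}$ and that $t_\alpha\ge0$ is $\mathcal F_{\alpha-1}$-measurable. Put $S=\sum t_\alpha\zeta_\alpha$ and $N=\sum t_\alpha$, and suppose that $N\le T$. For $x>0$,*
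$$\mathbb P(N\ge3x,\ |S|\le x)\le3^{2-r},\qquad\mathbb P(|S|\ge x)\le2T\sqrt r/x .$$

*Proof:* Let $S_\alpha$ and $N_\alpha$ be the partial sums. The function $p(y)=\min\{1,(x/|y|)^{r-2}\}$ is superharmonic on $\mathbb R^r$, and $\zeta$ is rotationally invariant. Thus $\mathbb Ep(y+t\zeta)$ is nonincreasing in $t\ge0$. Put
$$F(y,t)=\mathbb E\,p\big(y+(3x-t)_+\zeta\big).$$
Since $t'+(3x-t-t')_+\ge(3x-t)_+$, we have $\mathbb EF(y+t'\zeta,t+t')\le F(y,t)$. Therefore $F(S_\alpha,N_\alpha)$ is a nonnegative supermartingale. Its final value is $1$ on the first event, whose probability is consequently at most
$$F(0,0)\le3^{2-r}\,\mathbb E|g|^{r-2}\,\mathbb E|z|^{2-r}=3^{2-r}\frac{\Gamma((r-1)/2)}{\sqrt\pi\,\Gamma(r/2)}\le3^{2-r}.$$

For the second bound, append a last term $(T-N)\zeta'$. The process $\exp(\mathrm i\theta^TS_\alpha+|\theta|N_\alpha)$ is a bounded martingale, so the extended sum has the law of $T\zeta$. With conditional probability at least $1/2$ we have $S^T\zeta'\ge0$, and then the last term does not decrease the norm. Hence
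$$\mathbb P(|S|\ge x)\le2\,\mathbb P(|g|\le T|z|/x)\le2T\sqrt r/x.\qquad\blacksquare$$

#### 4.2.2 Cost of the frames

The following quantity separates one-way from two-way communication. For $Q\in O(d)^n$, let
$$B_j=m_jQ_j-\sum_ia_{ij}R_{ij}^TQ_i,\qquad\beta(Q)=\sum_j\|B_j\|_*,\qquad\beta^*=\min_Q\beta(Q).$$

**Lemma 8.** *On every graph, $\beta^*\le\sqrt d\,\rho^*+d\iota$. On a symmetrized graph, $\beta^*\le f^*$.*

*Proof:* The first bound follows from
$$B_j=(m_j-a_j^-)Q_j+\sum_ia_{ij}(Q_j-R_{ij}^TQ_i).$$

For the second, let $Q$ minimize $f$, and put $A_j=\sum_ia_{ij}R_{ij}^TQ_i$. As a function of $Q_j\in O(d)$ alone, $f$ is a constant minus $2\langle Q_j,A_j\rangle$. Stationarity makes $Q_j^TA_j$ symmetric. Since $\|A_j\|_2\le m_j$, the matrix $Q_j^TB_j=m_jI-Q_j^TA_j$ is positive semidefinite, so its nuclear norm is its trace. Summing over $j$ gives
$$\beta(Q)=\sum a_{ij}\big(d-\langle Q_i,R_{ij}Q_j\rangle\big)=f^*.\qquad\blacksquare$$

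Let $\bar\chi=\sum_{k=1}^T\sum_im_i\,\mathbb E\chi_i(k)$ be the expected weighted number of kicks. The next lemma is the key step.

**Lemma 9.** $\bar\chi\le24\sqrt r\,(4d+T\beta^*)+2$.

*Proof:* Write the averaging step as $Y(k)=WX(k-1)$. In each block row of $W$, the spectral norms of the blocks sum to at most $1$. The same then holds for every power of $W$.

**Part 1: a comparison process.** Fix $Q$ with $\beta(Q)=\beta^*$, and let $\kappa=1/(24\sqrt r)$. Consider a process of $d\times d$ matrices that moves towards $Q_i$ whenever agent $i$ is kicked:
$$Z(0)=0,\qquad\hat Z(k)=WZ(k-1),\qquad Z_i(k)=\hat Z_i(k)+\kappa\chi_i(k)\big(Q_i-\hat Z_i(k)\big).$$
By induction, all these blocks have spectral norm at most $1$. So the potential $\Psi(Z)=\sum_im_i\langle Q_i,Z_i\rangle$ starts at $0$ and never exceeds $2d$. An averaging step changes it by
$$\Psi(WZ)-\Psi(Z)=-\frac12\sum_j\langle B_j,Z_j\rangle\ge-\frac{\beta^*}2 .$$
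A kick at $i$ raises it by
$$\kappa m_i\big(d-\langle Q_i,\hat Z_i\rangle\big)\ge\kappa m_i\big(1-\sigma_d(\hat Z_i)\big)\ge0 .$$
Summing over $T$ rounds gives
$$\sum_{k,i}m_i\chi_i(k)\,\mathbf 1\{\sigma_d(\hat Z_i(k))\le\tfrac12\}\le\frac{4d+T\beta^*}{\kappa}.\tag{3}$$

**Part 2: the remaining kicks.** Fix $i$ and $k\le T$, and write $Y=Y_i(k)$ and $\hat Z=\hat Z_i(k)$. By (3) and $\sum m_i\le2$, it suffices to prove
$$\mathbb P\big(\sigma_d(Y)<1,\ \sigma_d(\hat Z)>\tfrac12\big)\le1/T.\tag{4}$$
For $l<k$, put $M_{jl}=\chi_j(l)[W^{k-l}]_{ij}$. Unrolling the two recursions gives
$$Y=\sum_{j,l}M_{jl}\,\Xi_j(l),\qquad\hat Z=\kappa\sum_{j,l}M_{jl}\big(Q_j-\hat Z_j(l)\big).$$
For a unit vector $v\in\mathbb R^d$, let $N(v)=\sum_{j,l}|M_{jl}^Tv|\le T$. Then $|\hat Z^Tv|\le2\kappa N(v)$. On the event in (4), we therefore have $N(v)\ge6\sqrt r$ for every $v$.

Order the pairs $(j,l)$ by increasing $l$. The indicator $\chi_j(l)$ is determined by earlier rounds, and $W$ is deterministic. Thus, for fixed $v$, the vector $\sqrt r\,Y^Tv$ is a sum of the form in Lemma 7, with $N=N(v)$.

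Let $b=4d^{3/2}T^2$. The second bound in Lemma 7, applied to the $d$ coordinate vectors, gives $\mathbb P(\|Y\|_F>b)\le1/(2T)$. Take a $(1/b)$-net of the unit sphere with at most $(3b)^d$ points. If $\|Y\|_F\le b$ and $\sigma_d(Y)<1$, some point $v$ of the net has $|Y^Tv|\le2$. The first bound in Lemma 7, with $x=2\sqrt r$, now bounds the probability in (4) by
$$\frac1{2T}+(3b)^d\,3^{2-r}.$$
This is at most $1/T$, because $2T(3b)^d\le(3dT)^{3d}\le3^{r-2}$. $\blacksquare$

**Lemma 10.** $\displaystyle\sum_{k=1}^T\mathbb Ef(U(k))\le2d+4d\big(2+\log(nT^2)\big)\bar\chi$.

*Proof:* Let
$$\Phi(X)=\max_{\|V\|_2\le1}\Big(\langle V,X\rangle-\frac12\|V\|_F^2\Big).$$
The maximizer $\Pi(X)$ is obtained by truncating the singular values of $X$ at $1$. We have $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(X+\Xi)\le\Phi(X)+\|\Xi\|_*$. For $R\in O(d)$, we have $\Phi(RX)=\Phi(X)$ and $\Pi(RX)=R\,\Pi(X)$.

By strong concavity, every $V$ with $\|V\|_2\le1$ satisfies
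$$\Phi(X)\ge\langle V,X\rangle-\tfrac12\|V\|_F^2+\tfrac12\|V-\Pi(X)\|_F^2 .$$
For a convex combination $Y=\sum\theta_lX_l$, the choice $V=\Pi(Y)$ gives
$$\sum\theta_l\Phi(X_l)\ge\Phi(Y)+\frac12\sum\theta_l\|\Pi(Y)-\Pi(X_l)\|_F^2 .$$

Apply this to $Y_i(k+1)$, which is a convex combination of $X_i(k)$, the matrices $R_{ij}X_j(k)$, and $0$. Write $V_i(k)=\Pi(X_i(k))$. Using $m_i\ge a_i^+$ and $\|A\|_F^2+\|A'\|_F^2\ge\frac12\|A-A'\|_F^2$, we get
$$m_i\Phi(Y_i(k+1))+\frac18\sum_ja_{ij}\|V_i(k)-R_{ij}V_j(k)\|_F^2\le\frac{m_i}2\Phi(X_i(k))+\frac12\sum_ja_{ij}\Phi(X_j(k)).$$
Sum over $i$ and use $a_j^-\le m_j$:
$$\sum_im_i\Phi(Y_i(k+1))+\frac14f(V(k))\le\sum_im_i\Big(\Phi(Y_i(k))+\chi_i(k)\|\Xi_i(k)\|_*\Big).$$
If $\chi_i(k)=0$, then $V_i(k)=U_i(k)$. An edge with a kicked endpoint contributes at most $2d\,a_{ij}$ to $f(U(k))$. Since $Y(1)=0$, telescoping gives
$$\sum_{k=1}^Tf(U(k))\le4\sum_{k,i}m_i\chi_i(k)\big(\|\Xi_i(k)\|_*+d\big).\tag{5}$$

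With probability at least $1-1/T$, all $nT$ scalars $g$ satisfy $|g|\ge1/(nT^2)$. The complementary event contributes at most $2d$ to the expected left side of (5). Finally, $\Xi_i(k)$ is independent of $\chi_i(k)$, and $\mathbb E\|G\|_*\le d\sqrt r$ gives
$$\mathbb E\big[\|\Xi\|_*\,\mathbf 1\{|g|\ge1/(nT^2)\}\big]\le d\big(1+\log(nT^2)\big).\qquad\blacksquare$$

Together, Lemmas 9 and 10 give
$$\mathbb Ef(U(\tau))\le C_d\log(nT)\sqrt{\log T}\,\big(\beta^*+1/T\big).\tag{6}$$

#### 4.2.3 Cost of the projection

Let $\psi(x)=x\log(e/x)$ for $0<x\le1$, with $\psi(0)=0$ and $\psi(x)=1$ for $x>1$. This function is concave and nondecreasing.

**Lemma 11.** *Let $d\ge2$ and $r\ge4d+2$. Let $U,U'$ be frames, and let $H$ consist of the first $d$ columns of a Haar matrix in $O(r)$. Then*
$$\mathbb E\max_{s=\pm1}\|\operatorname{Pr}_s(UH)-\operatorname{Pr}_s(U'H)\|_F^2\le C_d\,\psi\big(\|U-U'\|_F^2\big).$$

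*Proof:* Put $A=\sqrt r\,UH$, $A'=\sqrt r\,U'H$, $\Delta=U-U'$ and $\delta=\|\Delta\|_F^2$. Let $\gamma=\sigma_{d-1}(A)-\sigma_d(A)$.

**Part 1: stability.** By the singular value decomposition, $A=PS$, where $P$ is orthogonal with determinant $s$ and $S$ is symmetric with eigenvalues $\sigma_1,\dots,\sigma_{d-1},\pm\sigma_d$.

Let $P'$ be any orthogonal matrix of determinant $s$. Then $O=P'^TP$ lies in $SO(d)$. By the normal form of a rotation, $E=I-(O+O^T)/2$ is a nonnegative combination of orthogonal projections of rank two. Each such projection has inner product at least $\gamma$ with $S$. Hence
$$\langle P-P',A\rangle=\langle E,S\rangle\ge\frac\gamma2\operatorname{tr}E=\frac\gamma4\|P-P'\|_F^2 .$$
So $P=\operatorname{Pr}_s(A)$ when $\gamma>0$. For $P'=\operatorname{Pr}_s(A')$ we also have $\langle P-P',A'\rangle\le0$, and therefore
$$\|P-P'\|_F\le4\|A-A'\|_F/\gamma.\tag{7}$$

**Part 2: the law of $\gamma$.** For $r\ge2d$, a $d\times d$ block of a Haar matrix in $O(r)$ has density proportional to $\det(I-BB^T)^{(r-2d-1)/2}$ on $\{\|B\|_2\le1\}$, see [18]. This is the law of $A/\sqrt r$.

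On the support, $\det(I-AA^T/r)^{(r-2d-1)/2}$ is at most $e^{-\|A\|_F^2/4}$. It is at least $1/2$ when $\|A\|_F\le1$. So the density of $A$ is at most $C_de^{-\|A\|_F^2/4}$. The Jacobian of the singular value decomposition is proportional to $\prod_{a<b}(\sigma_a^2-\sigma_b^2)$, which contains the factor $\gamma$. Integrating out the other variables gives, for every measurable $\varphi\ge0$,
$$\mathbb E\big[(1+\|A\|_F^2)\varphi(\gamma)\big]\le C_d\int_0^\infty\varphi(t)\,t\,e^{-t^2/8}\,dt.\tag{8}$$

**Part 3: the perturbation.** We have $A-A'=\Delta U^TA+\sqrt r\,\Delta(I-U^TU)H$. Given $A$, the law of $(I-U^TU)H$ is invariant under orthogonal maps of $\ker U$, and its squared Frobenius norm is at most $d$. Thus
$$\mathbb E\big[\|A-A'\|_F^2\mid A\big]\le2\delta\|A\|_F^2+\frac{2\delta rd}{r-d}\le C_d\,\delta\,(1+\|A\|_F^2).$$
Combine this with (7), with $\|P-P'\|_F^2\le4d$, and with (8) for $\varphi(t)=\min\{1,\delta/t^2\}$. The resulting integral is at most $C\psi(\delta)$. $\blacksquare$

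*Proof of Proposition 6:* Multiplying every $\Xi_i(k)$ from the right by one matrix in $O(r)$ preserves the law of the noise. It leaves the indicators $\chi_i(k)$ unchanged and multiplies every frame by that matrix. Hence the first $d$ columns of the $U_i(\tau)$ have the joint law of the $U_i(\tau)H$, with $H$ independent of the frames.

Let $\nu(s)$ be the total weight of the edges with $s_i\ne s_j\det R_{ij}$. These edges cost at most $2d\,\nu(s)$. On every other edge, $R_{ij}\operatorname{Pr}_{s_j}(A)=\operatorname{Pr}_{s_i}(R_{ij}A)$, so Lemma 11 applies to $U_i(\tau)$ and $R_{ij}U_j(\tau)$. Our choice of $r$ satisfies $r\ge4d+2$. Now use Jensen's inequality, (6), and $\psi(x)\le x\log(eT)$ for $x\ge1/T$. For any random signs,
$$\mathbb Ef(\hat Q)\le C_d\Lambda\,(\beta^*+1/T)+2d\,\mathbb E\nu(s).\tag{9}$$
In parts 1 and 2 we have $\nu(s)=0$, so they follow from Lemma 8 and (2).

For part 3, mark the quantities of the problem with measurements $\det R_{ij}$ by the subscript $\det$. Orthogonal matrices of opposite determinants are at Frobenius distance at least $2$. Taking the determinants of a minimizer of $f$ therefore shows that
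$$\rho^*_{\det}\le f^*.\tag{10}$$
A uniformly random hyperplane separates unit vectors $u,u'$ with probability $\angle(u,u')/\pi\le|u-u'|/2$. By the invariance above, $\mathbb E\nu(s)\le(\mathbb Ef_{\det}(u(\tau)))^{1/2}$. Bound the right side by (6) with $d=1$, Lemma 8 and (10), and insert the result in (9). $\blacksquare$

## 5 Known graphs

When the measurements include reflections, Proposition 6(3) has the optimal exponent of $f^*$ but not of $\iota$ and $T$. This section removes that loss by using knowledge of the graph.

### 5.1 The algorithm

A *walk* may traverse edges in either direction. Its matrix $R(\Gamma)$ is the ordered product of the measurements along it, transposed on edges that are traversed backwards.

Let $K=\lceil\log_2T\rceil$. A *plan* gives each agent $i$ walks $\Gamma_K(i),\dots,\Gamma_0(i)$ of at most $T$ edges each. The first starts at $i$, and each of the others starts where the previous one ends. The endpoint of $\Gamma_0(i)$ is denoted by $c_0(i)$. All visited nodes must be reachable from $i$ by directed paths with at most $T$ edges. There are finitely many plans.

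---

**Algorithm B** Composition along a random plan

**Inputs:** the measurements, and a distribution on plans that depends only on the weighted graph and $T$.

**Initialization:** draw a plan with the shared seed.

**Outputs:** after relaying measurements for $T$ rounds, agent $i$ returns
$$\hat Q_i=R(\Gamma_K(i))\cdots R(\Gamma_0(i)).$$

---

### 5.2 Analysis

**Proposition 12.** *For every weighted graph and $T\ge2$, there is a distribution on plans such that, for all $d\ge1$ and all measurements in $O(d)$,*
$$\mathbb E\rho(\hat Q)\le C\log^4(nT)\big(\rho^*+\sqrt d\,(\iota+1/T)\big).$$

The proof uses the following selection rule. A family of *clocks* $(E_v)_{v\in\mathcal V}$ consists of independent exponential variables of mean $1$. A nonzero vector $w\ge0$ *selects* the node that maximizes $w_v/E_v$.

**Lemma 13.** *Suppose that $w\ge e^{-\theta}w'$ entrywise. With the same clocks, $w$ and $w'$ select different nodes with probability at most $\theta+\log\sum_vw_v-\log\sum_vw'_v$.*

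*Proof:* Rescaling $w'$ does not change its selection, so assume $\theta=0$. Both vectors select $v$ if $E_v/w'_v<E_x/w_x$ for all $x\ne v$. This has probability at least $w'_v/\sum_xw_x$. Sum over $v$ and use $1-t\le-\log t$. $\blacksquare$

*Proof of Proposition 12:*

**Part 1: reduction to known errors.** For $\lambda\in[0,1]^{\mathcal E}$, let $\bar\lambda=\sum a_{ij}\lambda_{ij}$, and let $\lambda(\Gamma)$ be the sum of $\lambda$ along a walk. The loss of a plan is
$$\mathcal L(\lambda)=\sum a_{ij}\Big(\mathbf 1\{c_0(i)\ne c_0(j)\}+\sum_{u:\,\Gamma_u(i)\ne\Gamma_u(j)}\big[\lambda(\Gamma_u(i))+\lambda(\Gamma_u(j))\big]\Big).$$

Let $Q$ minimize $\rho$. Put $\tilde R_{ij}=Q_i^TR_{ij}Q_j$ and $\lambda_{ij}=\|\tilde R_{ij}-I\|_F/(2\sqrt d)$, so that $\rho^*=2\sqrt d\,\bar\lambda$. Then
$$\hat Q_i=Q_i\,\tilde R(\Gamma_K(i))\cdots\tilde R(\Gamma_0(i))\,Q_{c_0(i)}^T .$$
The distance between two products of orthogonal matrices is at most the sum of the distances between corresponding factors. This gives $\|\tilde R(\Gamma)-I\|_F\le2\sqrt d\,\lambda(\Gamma)$. When $c_0(i)=c_0(j)$, it also gives
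$$\|\hat Q_i-R_{ij}\hat Q_j\|_F\le2\sqrt d\,\lambda_{ij}+\sum_u\|\tilde R(\Gamma_u(i))-\tilde R(\Gamma_u(j))\|_F .$$
Consequently $\rho(\hat Q)\le2\sqrt d\,(\bar\lambda+\mathcal L(\lambda))$.

Let $L=2\log(4nT)$. We need one distribution on plans that satisfies
$$\mathbb E\mathcal L(\lambda)\le CL^4(\bar\lambda+\iota+1/T)\tag{11}$$
for all $\lambda\in[0,1]^{\mathcal E}$. The difference of the two sides is affine in the distribution and affine in $\lambda$. By the minimax theorem, it suffices to find a distribution for each fixed $\lambda$.

**Part 2: construction.** Give the edge $(i,j)$ the length $\mu_{ij}=\lambda_{ij}+3L/T$, and put $\bar\mu=\bar\lambda+3L/T$. Let $\operatorname{dist}$ be the directed distance, which may be infinite. Fix a shortest path for each pair at finite distance. Let $D_u=2^{-u}$, and take two independent families of clocks.

For $0\le u\le K$, the first family selects a *leader* $c_u(i)$ from the weights
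$$w_v=\exp\big(-\operatorname{dist}(i,v)/D_u\big).$$
Put $c_{K+1}(i)=i$. Consecutive leaders need not be able to reach each other. The second family therefore selects a *meeting node* $b_u(i)$ from the weights
$$w_v=\exp\Big(-\frac{\operatorname{dist}(i,v)+\operatorname{dist}(v,c_u(i))+\operatorname{dist}(v,c_{u+1}(i))}{D_u}\Big).\tag{12}$$
The walk $\Gamma_u(i)$ follows the fixed shortest paths, backwards from $c_{u+1}(i)$ to $b_u(i)$ and then forwards to $c_u(i)$.

Call a family *good* if all its clocks lie in $[1/(4nT),4nT]$. With probability at least $1-1/T$, both families are good. If one is not, we use the plan with empty walks instead, whose loss is $1$.

With good clocks, the selected node has at least $e^{-L}$ times the weight of $i$. Hence $\operatorname{dist}(i,c_u(i))\le LD_u$, and $i$ has weight at least $e^{-2L}$ in (12). It follows that the numerator in (12) is at most $3LD_u$ at $v=b_u(i)$. Thus
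$$\lambda(\Gamma_u(i))\le\mu(\Gamma_u(i))\le3LD_u,\tag{13}$$
and all nodes of the walk are within distance $3L$ of $i$. Every edge has length at least $3L/T$, so the walks form a plan.

**Part 3: disagreements.** For every edge, $\operatorname{dist}(i,v)\le\mu_{ij}+\operatorname{dist}(j,v)$. In the selection of a leader, the total weight lies in $[1,n]$. Lemma 13 and (1) give
$$p_u:=\sum a_{ij}\,\mathbb P\big(c_u(i)\ne c_u(j)\big)\le\bar\mu/D_u+L\iota .$$
This also holds for $u=K+1$, where the right side exceeds $1$.

Condition on a good first family and fix $u$. Let $\phi_i$ be the logarithm of the total weight in (12). Then $\phi_i\in[-2L,L]$. If $i$ and $j$ share both leaders $c_u$ and $c_{u+1}$, Lemma 13 gives
$$\mathbb P\big(\Gamma_u(i)\ne\Gamma_u(j)\big)\le\mu_{ij}/D_u+\phi_i-\phi_j .$$
If they do not, the inequality holds trivially after adding $4L$ to its right side.

Let $q_u$ be the expected weight of the edges with $\Gamma_u(i)\ne\Gamma_u(j)$, counted only when both families are good. Summing over edges and using (1) yields
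$$q_u\le\bar\mu/D_u+3L\iota+4L(p_u+p_{u+1})\le13L\,(\bar\mu/D_u+L\iota).$$
By (13) and $K+1\le L$,
$$\mathbb E\mathcal L(\lambda)\le\frac1T+p_0+\sum_{u=0}^K6LD_uq_u\le CL^3(\bar\mu+\iota).$$
This implies (11). $\blacksquare$

*Proof of Theorem 4, parts 1 and 3:* Part 1 follows from Proposition 12 and (2).

For part 3, symmetrize the graph and obtain signs $s$ from Algorithm B with $d=1$ and measurements $\det R_{ij}$. Since $\rho_{\det}(s)=2\nu(s)$, Proposition 12 and (10) give $\mathbb E\nu(s)\le C\log^4(nT)(f^*+1/T)$. Run Algorithm A in parallel and use these signs in its final projection. The claim follows from (9) and Lemma 8. $\blacksquare$

**Remark 14.** On a strongly connected graph, the term $\iota$ can be traded for a factor. Suppose that the weights of every cut in its two directions differ by a factor of at most $\alpha$. Then there are balanced weights $a'$ with $a\le a'\le\alpha a$ [16, Theorem 2.3]. Proposition 12, applied to $a'$ after normalization, gives $\mathbb Ef(\hat Q)\le C_d\,\alpha\log^4(nT)(\rho^*+1/T)$ for the original weights.

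## 6 Lower bounds

The obstruction is that two agents cannot correct a disagreement that is visible only to a third agent who listens to both.

**Proposition 15.** *Let $d\ge2$, and let $h,\ell\ge1$ be integers. In each case below there are a graph and random measurements in $SO(d)$ for which every $T$-round protocol has expected cost at least $\frac{h}{4(\ell+h)}$.*

| Case | Graph | Measurements | Rounds |
|---|---|---|---|
| 1 | Balanced, strongly connected, at most $2^h(T+2+\ell+h)$ nodes | $f^*\le\pi^2/\ell^2$ | Given $T$ |
| 2 | Balanced, strongly connected, $2^h(\ell+h)$ nodes | $f^*=0$ | $T\le\ell-2$ |
| 3 | $\iota=1/(\ell+h)$, with $2^h(\ell+h+1)$ nodes | $f^*=0$ | All $T$ |
| 4 | One node reachable from all others, $\iota$ arbitrarily small | $f^*\le\pi^2/\ell^2$ | All $T$ |

Case 4 concerns the quasi-strongly connected graphs of [1]. On those graphs, no amount of time removes the square root.

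*Proof:*

**Part 1: a block.** A block has layers $0,\dots,\ell+h$, each a copy of $\{0,1\}^h$. Let $w$ be the constant that normalizes the total weight of the final graph. Put $J=\operatorname{diag}(-1,-1,1,\dots,1)$ and $x_{>u}=(x_{u+1},\dots,x_h)$. Let the $\omega(u,x_{>u})$ be independent uniform bits.

For $1\le t\le\ell$, node $(t,x)$ has a single edge, to $(t-1,x)$, with weight $w$ and measurement $I$. These edges form $2^h$ *lanes*.

For $1\le u\le h$, the *merging node* $(\ell+u,x)$ has two edges of weight $w/2$. They lead to the nodes $(\ell+u-1,y)$ for which $y$ agrees with $x$ outside coordinate $u$. The measurement is $J^{y_u\omega(u,x_{>u})}$. Since $J^2=I$, all these edges are satisfied exactly by
$$Q_{(\ell+u,x)}=J^{\sum_{v>u}x_v\omega(v,x_{>v})},\qquad0\le u\le h .$$

This assignment equals $I$ on the last layer. Assign $I$ to layer $0$ as well. Along each lane, interpolate from $I$ to $Q_{(\ell,x)}\in\{I,J\}$ by planar rotations through $0$ or $\pi/\ell$. Each lane edge then costs at most $w\pi^2/\ell^2$.

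**Part 2: the graphs.** Blocks with independent bits are joined by identifying the last layer of one with layer $0$ of the next.

1. Join blocks in a cycle, using the fewest that give at least $T+2$ layers.
2. Close one block into a cycle. Change the measurement held by $(1,x)$ to $Q_{(\ell,x)}$. Setting $Q_{(t,x)}=Q_{(\ell,x)}$ for $1\le t\le\ell$ gives cost zero.
3. Use one open block. Setting $Q_{(t,x)}=Q_{(\ell,x)}$ for $0\le t\le\ell$ gives cost zero.
4. Join $b$ blocks in a row, and contract the first layer $0$ to one node. Then $\iota=1/(b(\ell+h))$.

These graphs and measurements have the properties in the table.

**Part 3: the cost.** Consider a merging node with bit $\omega$. Let $P_0$ and $P_1$ be the outputs of the two nodes it listens to.

Neither of these nodes sees an edge whose measurement depends on $\omega$. In cases 3 and 4, edges lead only to earlier layers. In case 1, going around the cycle to the layer of the merging node takes more than $T$ steps. In case 2, the bit also occurs in layer $1$, which is at least $\ell-1>T$ steps away. So $(P_0,P_1)$ is independent of $\omega$.

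Whatever the merging node outputs, its two edges cost at least $\frac w8\|P_0-J^\omega P_1\|_F^2$. The average of this over $\omega$ is at least
$$\frac w{32}\|P_1-JP_1\|_F^2=\frac w4 .$$
The edges of merging nodes have total weight $h/(\ell+h)$, which gives the claim. $\blacksquare$

*Proof of Theorem 4, part 2:* Let $h=\lfloor\frac12\log_2n\rfloor$ and $\delta=\sqrt\epsilon+\iota_0+1/T$. Choose the case according to the largest term in $\delta$:

- for $\sqrt\epsilon$, case 1 with $\ell=\lceil\pi/\sqrt\epsilon\rceil$;
- for $1/T$, case 2 with $\ell=T+2$;
- for $\iota_0$, case 3 with $\ell=\lceil1/\iota_0\rceil$.

In all cases $\ell\le1+10/\delta\le1+10T$. The graph has at most $C\sqrt n\,(T+h)$ nodes, which is at most $n$ for large $n$. The expected cost is at least
$$\frac h{4(\ell+h)}\ge c\min\{1,\delta\log n\}.$$
This is an average over the measurements, so for each protocol some realization attains it. $\blacksquare$

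## 7 Conclusion

Up to logarithmic factors, the worst-case cost of distributed synchronization over directed graphs is $\sqrt{f^*}+\iota+1/T$. Two-way links allow $f^*+1/T$. For rotations, both rates are reached by linear averaging with a local rule that restores rank, and its factor $\log n$ is necessary on directed graphs.

The guarantees hold in expectation, and Algorithm A is stopped at a random round rather than run to convergence. The distribution in Algorithm B comes from a minimax argument, and we have not bounded its preprocessing time or message size. Two questions remain open: the exact power of the logarithm, and whether a method as simple as Algorithm A attains the full rate in the presence of reflections.
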